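# Beta-CROWN at a Fixed Margin: Worst-Case Tree Sizes for Verification with Per-neuron Split Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch and bound with β-CROWN is complete, but completeness does not say how many subdomains it needs. We study this number for ReLU networks on $[0,1]^d$, $d\ge2$, with at most $L$ hidden layers, width at most $n$, path norm at most 1 and margin $\varepsilon$, when each subdomain's linear program (LP) is solved exactly. For fixed $d$, $L$ and $\varepsilon\le1/150$, we determine the worst case under the best possible branching. It is $\Theta(n^{d(L-1)+\lfloor d/2\rfloor+1})$ when intermediate bounds are computed once, as in the published experiments. It is $\Theta(n^{(d-1)(L-1)+\lfloor d/2\rfloor+1})$ when they are recomputed in every subdomain from the splits of earlier layers, as in the published joint optimization. If each layer's bounds also use that layer's own splits, the dependence on width disappears: a threshold rule needs at most $((4d+1)^L/\varepsilon)^{2d}$ subdomains. For $2\le L\le d$ and $\varepsilon\le2^{-11}$, no width-independent guarantee for neuron splitting with LP-derived bounds can improve the logarithm of this number by more than an absolute constant factor.

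## 1 Introduction

A branch-and-bound (BaB) verifier splits ReLU neurons into their two linear cases and bounds the network on each resulting subdomain. Wang et al. [1] introduced β-CROWN, which enforces the split constraints through Lagrange multipliers during bound propagation. With optimal parameters it attains the value of the LP relaxation with those constraints, and with BaB it is complete. This makes each subdomain cheap, and leaves open how many subdomains are needed.

That number depends on the intermediate bounds, which define the relaxation of each neuron. There are two treatments of them in [1]. The experiments compute them once, at the root. The joint optimization can recompute them in every subdomain, bounding layer $i$ under the splits of layers $1,\dots,i-1$. Neither lets a split tighten the other neurons of its own layer. For example, take the neurons $\mathrm{ReLU}(x-\frac14)$ and $\mathrm{ReLU}(x-\frac12)$ on $[0,1]$. After the split $x\ge\frac12$, the first neuron is linear on the subdomain, yet both treatments keep its original relaxation.

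In this work, we determine what that omission costs. We consider networks of path norm at most 1 whose output is at least $\varepsilon$ on a $d$-dimensional box. For fixed $d\ge2$, depth $L$ and small $\varepsilon$, we find the exact exponent of the width in the worst-case tree size under both treatments. The lower bounds apply to every branching heuristic. Recomputing the bounds from earlier layers in every subdomain lowers the exponent by only $L-1$.

We then show that using the splits of layers $1,\dots,i$ lowers the exponent to zero. Tightening of this kind is already used in practice [4]. Our contribution is a guarantee for it that is independent of width.

Finally, we show how far such a guarantee can go. For sufficiently wide networks, LP-derived bounds cannot avoid an exponential dependence on depth, even with two inputs and a constant margin. A fixed grid of input boxes verifies the same networks. For $2\le L\le d$ and small $\varepsilon$, our upper and lower bounds match up to an absolute constant in the exponent.

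## 2 Background

### 2.1 Verification at a margin

A network with $L$ hidden layers is given by
$$\hat z^{(0)}=x,\qquad z^{(i)}=W^{(i)}\hat z^{(i-1)}+b^{(i)},\qquad \hat z^{(i)}=\mathrm{ReLU}(z^{(i)}),$$
with scalar output $f=z^{(L+1)}$ and input $x\in\mathcal C=[0,1]^d$.

The *path norm* [10] of an input coordinate is 1. An affine expression $\sum_j w_j\hat z_j+b$ has path norm $\sum_j|w_j|P_j$, where $P_j$ is the path norm of $\hat z_j$. Applying ReLU leaves the path norm unchanged.

Let $\mathcal N(d,L,n,\varepsilon)$ be the class of networks with at most $L$ hidden layers, at most $n$ neurons per hidden layer, output path norm at most 1, and $f\ge\varepsilon$ on $\mathcal C$. The task is to verify $f>0$.

To *normalize* a network, absorb neurons of path norm zero into biases and divide every other hidden neuron by its path norm. Every weight row then has $\ell_1$ norm at most 1. This only rescales the variables of the LPs below.

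### 2.2 Branch and bound with split constraints

A node $v$ of a BaB tree carries split constraints. Each is either $z\ge0,\ \hat z=z$ or $z<0,\ \hat z=0$. Any neuron not yet split may be split next.

For an interval $I$, let $\Delta(I)$ be the closed convex hull of the graph of ReLU over $I$. Give each neuron an interval $[l,u]$. The LP region $Q_v$ is defined by $x\in\mathcal C$, the affine equations, the splits, and $(z,\hat z)\in\Delta([l,u])$ for every neuron.

A node is *verified* if $f>0$ on $Q_v$, which includes the case $Q_v=\emptyset$. A tree is *verifying* if all its leaves are verified.

This is the LP of [1, Section 3.2], including its strict inequalities. A β-CROWN bound is a dual bound for the version with $z\le0$ in place of $z<0$. Our lower bounds therefore apply to every choice of its parameters.

### 2.3 Three policies for intermediate bounds

Each policy computes bounds layer by layer. The bounds of $z^{(i)}_j$ are its infimum and supremum over the LP formed by the layers before $i$. The policies differ in which splits this LP includes.

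* **Root** includes no splits. This models the experiments in [1, Appendix B.1].
* **Earlier** includes the splits of layers before $i$. This is the joint optimization of [1, Section 3.3], solved to optimality at every node.
* **Same** also includes the sign constraints of layer $i$.

For each policy, $T(d,L,n,\varepsilon)$ is the maximum, over $\mathcal N(d,L,n,\varepsilon)$, of the minimum number of leaves in a verifying tree.

The *instability* of a neuron is $\max\{0,\min(u,-l)\}$. It bounds $\hat z-\mathrm{ReLU}(z)$ on $\Delta([l,u])$. Three facts about normalized networks follow by induction over layers, for all three policies.

* **(F1)** Intervals and LP regions shrink from parent to child.
* **(F2)** The longest interval in a layer is no longer than the longest in the preceding layer, and has length at most 1. The same holds for the range of $f$ on $Q_v$.
* **(F3)** If every instability in layer $i$ is at most $s_i$, the objective at a point of $Q_v$ differs from the true value $f(x)$ by at most $\sum_i s_i$.

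## 3 Tree Sizes for β-CROWN with Branch and Bound

We begin with the two published policies, then add same-layer constraints, and then bound what further LP tightening can achieve. Each theorem is preceded by its main idea. Full proofs are in Appendix A.

### 3.1 Bounds from the Root or from Earlier Layers

Consider one hidden layer first. Its intervals never change under either policy, so a leaf may have to split almost every neuron. Hyperplanes can be placed so that any $\lfloor d/2\rfloor$ of them are crossed simultaneously while the rest are not. This forces order $n^{\lfloor d/2\rfloor+1}$ leaves. The Clarkson–Shor form of the upper bound theorem shows that nothing worse happens.

In a deep network, each unsplit neuron can add a dimension to the LP region, however small its weight. We use these dimensions to force the verifier to nearly identify the linear region of the preceding layers. Under Root, each such layer contributes a factor $n^d$. Under Earlier, regions of small diameter are verified at once, and the factor becomes $n^{d-1}$.

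**Theorem 3.1 (Exact width exponents).** *Let $d\ge2$, $L\ge1$ and $0<\varepsilon\le1/150$. Set $q=d$ for Root and $q=d-1$ for Earlier, and let*
$$R=q(L-1)+\lfloor d/2\rfloor+1 .$$
*For either policy,*
$$\left(\frac{\lfloor n/(2dL)\rfloor}{4R}\right)^{R}\le T(d,L,n,\varepsilon)\le C(d,L,\varepsilon)\,n^{R}.$$
*The lower bound still holds if every interval is replaced by the neuron's exact range over the inputs satisfying the splits that the policy uses.*

For comparison, exhaustive layer-by-layer enumeration uses $O(n^{dL+1})$ leaves and needs no margin. Under Root, a constant margin saves only $\lceil d/2\rceil$ in this exponent.

### 3.2 Using the Splits of the Same Layer

The Same policy is a small change to β-CROWN. In the notation of [1], the backward pass for $z^{(i)}_j$ starts from $e_j^\top+\beta^{(i)\top}S^{(i)}$ in place of $e_j^\top$, with separate multipliers for each bound.

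Under this policy, large instability means that the current subdomain extends well past the neuron's boundary on both sides. The input projections of the two children may overlap, because earlier layers are relaxed. After a slight thickening of both projections, their overlap is a small fraction of each. Volume then limits the number of leaves.

**Theorem 3.2 (A width-independent bound).** *Let $d,L\ge1$, $0<\varepsilon\le1$ and $0<\theta<1$. Put*
$$K=1+2d/\theta,\qquad s_i=(K-1)K^{\,i-1-L}\varepsilon .$$
*Use Same on a normalized network in $\mathcal N(d,L,n,\varepsilon)$. Call a neuron in layer $i$ eligible if its instability exceeds $s_i$. At each node, split any eligible neuron in the earliest layer containing one, and stop if there is none.*

*The resulting tree is verifying and has at most*
$$\left(K^L/\varepsilon\right)^{d/(1-\theta)}$$
*leaves. This also holds when negative splits are written as $z\le0$.*

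Taking $\theta=1/2$ gives the bound in the abstract. Any heuristic may choose among the eligible neurons of that layer.

### 3.3 Limits of LP-Based Tightening

One could also use the splits of later layers, or repeat the tightening many times. To cover these options, call the bounds at $v$ *LP-derived* if they arise as follows. Start with $\mathbb R$ as every interval. Finitely often, replace one neuron's interval by a closed interval containing all values of its pre-activation on the current $Q_v$. All three policies produce LP-derived bounds.

The obstruction is that relaxation error can amplify itself. A small error makes a truly stable neuron appear unstable, and that neuron's relaxation passes on a larger error. Splitting the neuron removes essentially no inputs.

**Theorem 3.3 (Depth lower bounds).** *Let $d\ge2$, $L\ge1$ and $0<\varepsilon\le2^{-11}$. For each bound below, there are a width $n$ and a network in $\mathcal N(d,L,n,\varepsilon)$ on which every verifying tree with LP-derived bounds has at least that many leaves:*

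*(a)* $\displaystyle\left(\frac{(3/2)^{\lfloor (L-1)/2\rfloor}}{1024\,\varepsilon}\right)^{(d-1)/2}$;

*(b)* $\displaystyle\min\left\{2^{d^{5/2}/725},\ \big(\sqrt d/363\big)^{(L-1)d/4}\right\}$, *provided $d\ge2^{18}$.*

These networks have width at least the stated bound, so the theorem limits guarantees that are uniform in width. In contrast, $(\lfloor1/\varepsilon\rfloor+1)^d$ input boxes suffice for every network in the class, at every depth. On a box of side less than $\varepsilon$, interval propagation gives an output interval of length less than $\varepsilon$.

**Corollary 3.4.** *Let $T^*=\sup_nT(d,L,n,\varepsilon)$ under Same, with $d\ge2$ and $0<\varepsilon\le2^{-11}$. For $2\le L\le d$,*
$$\log T^*=\Theta\big(dL\log d+d\log(1/\varepsilon)\big),$$
*with absolute constants. For fixed $d$ and all $L\ge1$, $\log T^*=\Theta_d(L+\log(1/\varepsilon))$. Both statements remain true if arbitrary LP-derived bounds are allowed.*

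*Proof.* Theorem 3.2 gives the upper bounds. Theorem 3.3(a) gives $\Omega(dL+d\log(1/\varepsilon))$, which suffices for bounded $d$. For $d\ge2^{18}$ and $2\le L\le d$, part (b) gives $\Omega(dL\log d)$. Take the larger lower bound. ∎

## 4 Related Work

The triangle relaxation and LP-based tightening appear in [5, 6]. Bunel et al. [2] update intermediate bounds after branching, while De Palma et al. [3] argue for computing them only at the root. The closest algorithmic work is Clip-and-Verify [4]. It uses split constraints to tighten bounds at any layer and reports up to 96% fewer subproblems. We know of no earlier width-independent guarantee for neuron splitting with such tightening, or of earlier exact width exponents at a positive margin.

Salman et al. [7] study the barrier for single-neuron relaxations without branching. Mao et al. [8] compare the partitions needed by single-neuron and multi-neuron relaxations to obtain exact bounds. Anderson et al. [9] prove that an optimal partitioning problem for the LP relaxation is NP-hard. Our results concern the size of the best tree when a margin is available.

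Several ingredients of our proofs are borrowed. Folding comes from lower bounds on linear regions [11], and the polynomial sign patterns come from neighborly polytopes [14]. Counting leaves with a randomized adversary follows Prover–Delayer arguments [15]. Lemma A.1 uses random sampling [12, 13], and the volume argument is in the spirit of Grünbaum's inequality [16]. The quadratic seed error in Appendix A.4 is familiar from the cluster problem [17]. Theorem 3.3(b) uses polynomial designs [18], in a way that resembles error amplification with misspecified linear features [19].

## 5 Conclusion

For networks of bounded path norm, with dimension, depth and a small margin fixed, both published policies of β-CROWN need polynomially many subdomains in the width, with the exponents in Theorem 3.1. Using each layer's own splits removes this dependence. Further LP tightening cannot remove the exponential dependence on depth from a width-independent guarantee.

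**Limitations.** We count leaves and assume exact LP solutions. The upper bounds in Theorem 3.1 also require detecting infeasibility with strict inequalities. Theorem 3.2 is exponential in $d$, so it is most informative for low-dimensional inputs. The hard networks use cancelling copies of neurons, and the lower bounds do not cover network rewriting, multi-neuron cuts, or tightening with an output constraint. For fixed $d$ and $L$, the optimal exponent of $1/\varepsilon$ under Same lies between $(d-1)/2$ and $d$; we do not determine it.

## A Proofs

Throughout, $r=\lfloor d/2\rfloor$, and the *sign* of $z$ records whether $z\ge0$ or $z<0$. A nonnegative value is *carried* to a later layer by neurons $t\mapsto\mathrm{ReLU}(t)$. Carrying preserves path norm.

### A.1 Proof of the lower bound in Theorem 3.1

Put $m=\lfloor n/(2dL)\rfloor$. We may assume $m\ge R$, since otherwise the bound is trivial. For $L=1$ the policies coincide, and we use $q=d-1$ for both.

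We use only one property of the intervals. Under Root they contain all true values. Under Earlier they contain the true values at all inputs satisfying the splits of earlier layers. The proof therefore covers exact ranges too.

**Folding.** Define
$$\Lambda(t)=m\,\mathrm{ReLU}(t)+2m\sum_{k=1}^{m-1}(-1)^k\,\mathrm{ReLU}(t-k/m).$$
It maps each piece $(k/m,(k+1)/m)$, $0\le k<m$, affinely onto $(0,1)$. For $a\le q$, let $y_a^{(0)}=3x_a-1$, and let layer $i<L$ compute $y_a^{(i)}=\Lambda(y_a^{(i-1)})$.

A *cell* is a set of inputs with $y^{(0)}\in(0,1)^q$ on which each $y^{(i-1)}_a$, $1\le i<L$, stays in one specified piece. There are $m^{q(L-1)}$ cells, and $y^{(L-1)}$ maps each onto $(0,1)^q$. When $q=d-1$, the coordinate $x_d$ is unrestricted in each cell.

**Probes.** Number the folding neurons with $k\ge1$ as $h=1,2,\dots$. For each, add two extra copies, called its probes. Carry their outputs separately to layer $L-1$, and let $\xi_h$ be their difference. In the true network, $\xi_h=0$.

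**Last layer.** Set
$$g=\begin{cases}x_d-\frac12,&q=d-1,\\ \mathrm{ReLU}(x_d-\frac23)-\mathrm{ReLU}(\frac13-x_d),&q=d,\end{cases}$$
carrying the required values forward. In the second case, $g=0$ on every cell.

For $j=1,\dots,2m$, layer $L$ has two neurons, with outputs $\hat z_j,\hat z_j'$ and common pre-activation
$$z_j=g+\delta\Big(j^{2r}+B\sum_{a=1}^q(2y_a^{(L-1)}-1)\,j^{d-a}+M\sum_h\xi_h\,j^h\Big).$$
The output is
$$f=\varepsilon+\frac1{12m}\sum_{j=1}^{2m}(\hat z_j-\hat z'_j).$$
We will choose $B$, then $M$, then a sufficiently small $\delta>0$.

The width is at most $2dLm\le n$, and the true output is always $\varepsilon$. For small $\delta$, each $z_j$ has path norm at most 3, so $f$ has path norm at most 1. Every neuron before layer $L$ has constant sign on each cell, and the probe signs determine the cell.

For an $r$-element set $A\subseteq\{1,\dots,2m\}$, let
$$\pi_A(t)=\prod_{j\in A}\big((t-j)^2-\tfrac19\big).$$
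This polynomial is negative on $A$ and positive at all other integers. Choose $B$ larger than the absolute value of every coefficient of every $\pi_A$. Since $2r\le d$, each cell $\rho$ contains an input $x(\rho,A)$ at which $z_j=\delta\pi_A(j)$ for all $j$. When $q=d-1$, the constant coefficient is supplied by $x_d=\frac12+\delta\pi_A(0)$.

**An adversary.** Fix a verifying tree. Independently choose a uniform cell $\rho$ and a uniform $R$-element set $D\subseteq\{1,\dots,m\}$. Walk down the tree as follows.

* Answer splits before layer $L$ according to $\rho$.
* Call index $j$ *queried* once either of its neurons is split. Answer the $t$-th queried index negatively exactly when $t\in D$. Give both copies the same answer.

Call a node *ambiguous* if more than $2^{2R}$ cells satisfy its splits before layer $L$. Stop at the first node where either

1. at least $r+1$ indices are negative and the node is not ambiguous, or
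2. $m$ indices have been queried.

We show that no node visited before stopping is verified.

**A sufficient witness.** For small $\delta$, every last-layer interval on the walk contains $[-\frac14,\frac14]$. To see this, take $x_d=0$ and $x_d=1$: anywhere in $\mathcal C$ for Root, and inside $\rho$ for Earlier.

Suppose an assignment satisfies the LP before layer $L$, gives the queried $z_j$ their required signs, and has all $|z_j|\le\frac1{12}$. Evaluate the queried pairs exactly. For each of the at least $m$ unqueried indices, put
$$\hat z_j=\mathrm{ReLU}(z_j),\qquad \hat z_j'=\tfrac12(z_j+\tfrac14)\ge\hat z_j+\tfrac1{12}.$$
This is a point of $Q_v$ with $f\le\varepsilon-1/144<0$. It remains to find such an assignment in two cases.

**Case 1: at most $r$ indices are negative.** Extend them to an $r$-element set $A$ using unqueried indices. For small $\delta$, the input $x(\rho,A)$ works.

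**Case 2: the node is ambiguous.** Fix one set $A_0$ and start from $x^*=x(\rho,A_0)$. At least $2R+1$ probe pairs vary in sign among the cells consistent with the node. None of these probes has been split.

Take one such probe and a consistent cell $\rho'$ on which its sign differs from that on $\rho$. Its true pre-activations on $\rho\cup\rho'$ have both $0$ and its value at $x^*$ in the interior of their convex hull. So its output at $x^*$ can be raised by any amount in $[0,\kappa]$, for some $\kappa>0$, while $(z,\hat z)$ remains a convex combination of true pairs from $\rho\cup\rho'$.

This respects the probe's relaxation. It also respects the intervals and splits of the neurons carrying the probe. There are finitely many choices of probe, $\rho$ and $\rho'$, and none of these quantities depends on $M$ or $\delta$. One $\kappa$ therefore serves for all. Thus $2R+1$ of the $\xi_h$ can be chosen independently in $[-\kappa,\kappa]$.

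Extend the negative indices to an $R$-element set $A'$ using unqueried indices. By linear algebra, some nonzero polynomial $\varphi$ using only these $2R+1$ exponents $h$ vanishes at the $2R$ points $j\pm\frac13$, $j\in A'$. By Descartes' rule of signs, these roots are simple and are its only positive roots.

Scale $\varphi$ so that its coefficients lie in $[-\kappa,\kappa]$ and it is negative on $A'$. It is then positive at every other positive integer. Using its coefficients as the $\xi_h$ gives
$$z_j=\delta\big(\pi_{A_0}(j)+M\varphi(j)\big).$$
Only finitely many $\varphi$ are needed. Choose $M$ so that the second term always determines the sign, and then $\delta$ so that $|z_j|\le\frac1{12}$. This is the required assignment.

**Counting.** The walk therefore always reaches a stopping node. A given node of the first type is reached with probability at most
$$2^{2R}\,m^{-q(L-1)}(R/m)^{r+1}\le(4R/m)^R,$$
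because $\rho$ must be one of at most $2^{2R}$ cells and $D$ must contain $r+1$ specified positions. A node of the second type determines $D$, so it is reached with probability at most $\binom mR^{-1}\le(R/m)^R$.

The stopping rule depends only on the node, so no stopping node is an ancestor of another. The tree has at least $(m/4R)^R$ leaves. ∎

### A.2 Proof of the upper bound in Theorem 3.1

We use three standard facts.

* A family of $n$ affine functions on $\mathbb R^d$ has $O_d(n^d)$ sign patterns.
* For a probability measure on a finite set and a set family of VC dimension at most $V$, some set of size $O_{V,\eta}(1)$ meets every member of measure greater than $\eta$ [13].
* For fixed $d$ and $s$, a set of $M$ points in general position in $\mathbb R^d$ has $O(M^{\lfloor d/2\rfloor})$ subsets of size $s$ that a hyperplane separates from the remaining points [12].

**Lemma A.1.** *Let $z_1,\dots,z_n$ be affine functions on $\mathbb R^d$, let $\mu$ be a probability measure on their indices, and let $0<\varepsilon<1$. There is a decision tree on their signs, with $O_{d,\varepsilon}(n^{r+1})$ leaves, in which every leaf reached by a point has unqueried mass at most $\varepsilon$.*

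*Proof.* Let $D(x,x')$ be the set of indices whose signs differ at $x$ and $x'$. By the sign-pattern bound, these sets have VC dimension $O_d(1)$. Fix a large integer $M$. First query a set of $O_{d,M}(1)$ indices meeting every $D(x,x')$ of mass greater than $1/M$.

Consider one nonempty resulting cell $X$. Fix $o\in X$ and write $D(x)=D(x,o)$. Then $\mu(D(x))\le1/M$ for all $x\in X$.

For a tuple $J$ of at most $r+1$ indices, append $r+1-|J|$ independent samples from $\mu$. Let $p(J)$ be the probability that a single $D(x)$, $x\in X$, contains all $r+1$ entries. We claim that $p(\emptyset)=O_d(1/M)$.

Draw $M$ independent indices. Call a set of $r+1$ sample positions *isolated* if, for some $x\in X$, these are exactly the positions whose index lies in $D(x)$. Each set of $r+1$ positions is isolated with probability at least
$$p(\emptyset)(1-1/M)^M\ge p(\emptyset)/4.$$

Now choose a witness $x$ for each isolated set. Raise all biases slightly, so that no function vanishes at $o$ or at a witness and all signs there are preserved. Put $a_j=-\nabla z_j/z_j(o)$. At a witness, $\langle a_j,x-o\rangle>1$ if $j\in D(x)$, and $\langle a_j,x-o\rangle<1$ otherwise.

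These strict separations survive a perturbation of the $M$ sampled points into general position. Hence there are $O_d(M^r)$ isolated sets. Taking expectations gives $\binom M{r+1}p(\emptyset)/4=O_d(M^r)$, which proves the claim. Choose $M$ so that $p(\emptyset)<\varepsilon^{r+1}$.

Build the rest of the tree recursively, starting with $J=\emptyset$. Call $j$ *good* if $p(J,j)\le p(J)/\varepsilon$. Since $\mathbb E_{j\sim\mu}\,p(J,j)=p(J)$, the indices that are not good have mass at most $\varepsilon$.

Query the unqueried good indices one at a time. When the answer agrees with $o$, continue. When it disagrees, recurse with $(J,j)$. If all answers agree, stop; the unqueried mass is then at most $\varepsilon$.

Every point reaching the call for $J$ satisfies $J\subseteq D(x)$. When $|J|=r+1$, we have $p(J)\in\{0,1\}$ and $p(J)\le p(\emptyset)/\varepsilon^{r+1}<1$. So no point reaches that call, and we make it a leaf. The recursion produces at most $(n+1)^{r+1}$ leaves for each $X$. ∎

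Now normalize the network. We may assume it has exactly $L$ hidden layers, since $R$ increases with $L$. Call a nonempty node a *region of level $i$* if its splits are exactly the neurons of the first $i$ layers. On such a region, $z^{(i+1)}$ is an affine function of $x$, also in the LP.

To resolve the next layer, split its neurons one after another and stop at empty nodes. This creates $O(n^{d+1})$ nodes and $O(n^d)$ regions of level $i+1$.

On a region of level $L-1$, apply Lemma A.1 with $\mu$ proportional to the absolute output weights. By (F2), each instability is at most $1/2$. The objective at every leaf is therefore at least $\varepsilon-\varepsilon/2>0$. This step costs $O(n^{r+1})$ leaves per region.

**Root.** Resolving the first $L-1$ layers and applying the lemma costs
$$O\big(n^{d(L-1)+1}+n^{d(L-1)+r+1}\big)=O(n^R).$$

**Earlier.** A region of $\ell_\infty$ diameter less than $\varepsilon$ is already verified. Its next-layer intervals have length less than $\varepsilon$. By (F2), so does the range of $f$, and this range contains a true value of at least $\varepsilon$.

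Every other region is convex and meets one of the $O(d/\varepsilon)$ hyperplanes $x_a=k\varepsilon/2$. On each of these, one layer has $O(n^{d-1})$ sign patterns. So each region has $O(n^{d-1})$ subregions that need further work.

For $L\ge2$, resolving the first $L-1$ layers thus costs
$$O\big(n^{(d-1)(L-2)+d+1}\big)=O\big(n^{(d-1)(L-1)+2}\big).$$
The last layer costs $O(n^{(d-1)(L-1)+r+1})$. Since $r\ge1$, the total is $O(n^R)$. ∎

### A.3 Proof of Theorem 3.2

Put $\tau=\varepsilon K^{-L}$ and $E_i=\tau K^{i-1}$. Then
$$s_i=(2d/\theta)E_i,\qquad \tau+s_1+\dots+s_{i-1}=E_i,\qquad \sum_{i\le L}s_i<\varepsilon .$$
A split neuron has instability zero, so the tree is finite. By (F3), every leaf is verified.

Let $P_v$ be the projection of $Q_v$ to input space, and let
$$X_v=P_v+[-\tau,\tau]^d .$$
This set is convex. Consider a node $v$ that splits $z=z^{(i)}_j$, with children $+$ and $-$. By (F1), $X_+\cup X_-\subseteq X_v$. Also by (F1), a layer never regains an eligible neuron, so all splits so far lie in layers at most $i$.

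**The split is close to a hyperplane.** No neuron in a layer $k<i$ is eligible. Each such neuron therefore satisfies either $|\hat z-z|\le s_k$ throughout $Q_v$, or $|\hat z|\le s_k$ throughout $Q_v$. Replace its output by its pre-activation or by zero, respectively.

Because all rows have $\ell_1$ norm at most 1, this gives an affine function $\ell$ with
$$\|\nabla\ell\|_1\le1,\qquad |z^{(i)}_j-\ell(x)|\le s_1+\dots+s_{i-1}\quad\text{on }Q_v .$$
It follows that
$$X_+\subseteq\{\ell\ge-E_i\},\qquad X_-\subseteq\{\ell\le E_i\}.$$

**Both children extend far from that hyperplane.** Since $u^{(i)}_j>s_i$, the LP defining this bound has a point with $z^{(i)}_j>s_i$. Under Same, that point satisfies all splits of the positive child. Evaluate layer $i$ and the later layers exactly. No later layer has a split, and every interval contains the resulting value by its definition. We obtain a point of $Q_+$.

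Thus $X_+$ contains a point $p$ with $\ell(p)>s_i-E_i$. The symmetric statement holds for $X_-$. In particular, every node of the tree is nonempty.

**The overlap is small.** Let $t=2E_i/s_i=\theta/d$. The set $(1-t)X_++tp$ lies in $X_+$, and on it
$$\ell>-(1-t)E_i+t(s_i-E_i)=E_i .$$
It is therefore disjoint from $X_-$. Its volume is $(1-\theta/d)^d\operatorname{vol}X_+\ge(1-\theta)\operatorname{vol}X_+$. Applying the same argument to the other child gives
$$\operatorname{vol}(X_+\cap X_-)\le\theta\min\{\operatorname{vol}X_+,\operatorname{vol}X_-\}.$$

**Counting.** Let $a\ge b$ be the volumes of $X_+$ and $X_-$ in decreasing order, and put $\gamma=1/(1-\theta)$. By convexity of $w\mapsto w^\gamma$,
$$(\operatorname{vol}X_v)^\gamma\ge\big(a+(1-\theta)b\big)^\gamma\ge a^\gamma+a^{\gamma-1}b\ge a^\gamma+b^\gamma .$$
The root has volume $(1+2\tau)^d$, and every leaf has volume at least $(2\tau)^d$. Since $\tau\le1/2$, the number of leaves is at most
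$$\Big(1+\frac1{2\tau}\Big)^{d\gamma}\le\tau^{-d\gamma}.$$
The argument never uses strictness of negative splits. ∎

### A.4 Proof of Theorem 3.3

We first give a way to exhibit points that survive all LP tightening.

**Lemma A.2.** *At a node $v$, prescribe bounded closed intervals for some unsplit neurons. Let $S$ consist of all assignments that satisfy $x\in\mathcal C$, the affine equations and the splits, and in which each neuron is either exact or lies in $\Delta(I)$ for its prescribed interval $I$. Suppose both endpoints of every prescribed interval occur as that neuron's pre-activation in $S$. Then $S\subseteq Q_v$ for all LP-derived bounds.*

*Proof.* The inclusion holds when all intervals are $\mathbb R$. If it holds before a step, the new interval contains all of that neuron's pre-activations in $S$. It then also contains the prescribed interval, if there is one. So the inclusion holds after the step. ∎

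In each part, let $T$ be the integer part of the claimed bound. We may assume $T\ge1$. We construct a network and show that a tree with at most $T$ leaves is not verifying.

**Seeds.** Let $m=4T$. A *seed* on $x_1,\dots,x_k$ uses two neurons for each pair $(a,t)$ and outputs
$$\nu_0=\frac1{4km}\sum_{a=1}^k\sum_{t=1}^m\big(\mathrm{ReLU}(x_a-t/m)-\mathrm{ReLU}(x_a-t/m)\big).$$
Its true value is zero and its path norm is $1/2$.

Suppose all seed splits at a node hold throughout an open box $B\subseteq[0,1]^k$ of volume at least $1/T$. Let $x^*$ be its center and $w_a\ge1/T$ its side lengths.

Call $(a,t)$ *central* if $|t/m-x^*_a|\le w_a/8$. The neurons of a central pair are unsplit, since they change sign in $B$. Prescribe the interval $[-w_a/4,w_a/4]$ for both. Each endpoint is attained in $B$ by changing one coordinate of $x^*$.

Coordinate $a$ has at least $\lfloor mw_a/4\rfloor\ge mw_a/8$ central pairs. At $x^*$, either output of such a pair can be raised by any amount up to $w_a/16$. So at $x^*$ the seed can take any value whose magnitude is at most
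$$\frac1{512k}\sum_aw_a^2\ \ge\ \frac{T^{-2/k}}{512},\tag{1}$$
where the inequality is AM–GM.

**Proof of (a).** Let $k=d-1$, $y=x_d$, $s=\lfloor(L-1)/2\rfloor$ and $e_i=2\varepsilon(2/3)^{s-i}$. The choice of $T$ gives $e_0\le T^{-2/k}/512$.

A *chain* starts from its own seed. For $i=0,\dots,s-1$, it applies two amplifier neurons:
$$z=\nu_i+40e_iy,\qquad z'=\hat z-30e_iy,\qquad \nu_{i+1}=10e_iy-\hat z'.$$
The value $y$ is carried forward. Let $f$ be $\varepsilon$ plus the average of $\nu_s$ over $2T$ chains.

There are $1+2s\le L$ hidden layers. The path norm is at most
$$\tfrac12+80\sum_{i<s}e_i\le\tfrac12+320\varepsilon\le1 .$$
In the true network, $\nu_i=0$, $z=40e_iy\ge0$ and $z'=10e_iy\ge0$. Hence $f\equiv\varepsilon$.

The inputs reaching a leaf form a box times $[0,1]$. Choose a leaf whose box has volume at least $1/T$, and let $B$ be the interior of that box. The path has fewer than $T$ splits. So more than half of the chains have no split amplifier neuron; call these *free*.

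Evaluate all other chains exactly. In a free chain, prescribe the seed intervals above. At stage $i$, writing $e=e_i$, prescribe $[-e,40e]$ for $z$ and $[-3e/4,10e]$ for $z'$.

We claim that at $x^*$, for each $y\in\{0,1/40\}$, the value $\nu_i=-e_i$ is attainable. For $i=0$ this follows from (1). Assume it for $i$. Then all four endpoints at stage $i$ are attained, with $\hat z$ evaluated exactly:

| $y$ | $\nu_i$ | Endpoint attained |
|---|---|---|
| $0$ | $-e$ | $z=-e$ |
| $1/40$ | $-e$ | $z'=-3e/4$ |
| $1$ | $0$ | $z=40e$ and $z'=10e$ |

Each assignment is completed by exact evaluation and satisfies all splits. So are the assignments attaining the seed endpoints.

For the inductive step, take $\nu_i=0$ and $y\in\{0,1/40\}$, so that $0\le z\le e$. The upper edge of the first triangle lies at least $39e/41>0.9e$ above $z$. Set $\hat z=z+0.9e$, which gives $z'=10ey+0.9e\le1.15e$.

The upper edge of the second triangle lies above $z'$ by at least
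$$\frac{3e}{4}\cdot\frac{10-1.15}{10.75}>0.6e .$$
Set $\hat z'=z'+0.6e$. Then $\nu_{i+1}=-1.5e=-e_{i+1}$, proving the claim.

Lemma A.2 now applies. Setting $\nu_s=-2\varepsilon$ in every free chain gives a point of $Q_v$ with $f<0$. ∎

**Proof of (b).** By Bertrand's postulate, choose a prime $p$ with $\sqrt{d/8}\le p\le\sqrt{d/2}$. Use $k=d-p^2\ge d/2$ inputs for seeds. Call the others $y_c$, indexed by $c\in\mathbb F_p^2$, and carry them forward.

A *direction* $G$ is the graph of a polynomial of degree at most 4 over $\mathbb F_p$. There are $N=p^5$ directions. Each has $p$ points, and two distinct directions share at most 4. Define
$$\ell_G(y)=\frac1p\sum_{c\in G}\big(y_c-\tfrac12\big).$$
Let $y^0$ be the center of the cube. Let $y^{G,\pm}$ equal $\frac12\pm\frac12$ on $G$ and $\frac12$ elsewhere. Then
$$\ell_G(y^{G,\pm})=\pm\tfrac12,\qquad |\ell_{G'}(y^{G,\pm})|\le2/p\quad(G'\ne G).$$

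Put
$$\lambda=p/128\ge1,\qquad e_i=2\varepsilon\lambda^{i-(L-1)},\qquad \delta_i=pe_{i-1}/4=32e_i .$$
The choice of $T$ gives $e_0\le T^{-2/k}/512$ and $\log_2T\le N/4$.

A signal of level 0 is a seed. A signal of level $i\ge1$ is
$$\nu_i=\frac1{4N}\sum_G(\hat z_G-\hat z'_G).$$
The two neurons for $G$ have common pre-activation $\nu_{i-1}^G+\delta_i\ell_G(y)$, where $\nu^G_{i-1}$ is a separate copy of the preceding signal. Let $f=\varepsilon+\nu_{L-1}$. Its true value is $\varepsilon$. Since $\delta_i\le64\varepsilon\le1/2$, every signal has path norm at most $1/2$ by induction.

Choose uniform seed inputs and an independent uniform sign for each direction. Walk down the tree, answering seed splits according to those inputs. Answer every split of a neuron with direction $G$ by the sign of $G$, and every carrier split by $\ge0$.

Some leaf is reached with probability at least $1/T$. This probability equals $\operatorname{vol}(B)\,2^{-t}$, where $B$ is the leaf's open seed box and $t$ is the number of directions queried on its path. Hence $\operatorname{vol}(B)\ge1/T$ and $t\le N/4$. Call the unqueried directions *free*.

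Prescribe the seed intervals above. For every level-$i$ neuron with a free direction, prescribe $[-\delta_i/2,\delta_i/2]$.

Fix the seed inputs at $x^*$ and take $y=y^{G,\pm}$ for a free direction $G$. We claim that every level-$i$ signal can take any value in $[-e_i,e_i]$ while satisfying the splits in its subnetwork. For seeds this is (1). For $i\ge1$, the inequality $|\delta_i\ell_{G'}(y)|\le e_{i-1}/2$ for $G'\ne G$ allows the following choices.

* For a queried direction, choose the preceding signal so that the pre-activation has the required sign. Evaluate both neurons exactly, so they contribute zero.
* For $G$, set the preceding signal to zero and evaluate exactly. The pre-activation is the prescribed endpoint $\pm\delta_i/2$.
* For each of the at least $N/2$ other free directions, make the pre-activation zero. Either output can then be raised by any amount up to $\delta_i/4$.

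The signal can therefore take every value of magnitude at most
$$\frac1{4N}\cdot\frac N2\cdot\frac{\delta_i}4=e_i .$$
This proves the claim. These assignments also attain all prescribed endpoints outside the seeds.

To attain a seed endpoint, change one coordinate of $x^*$ as before and take $y=y^0$. Since $k\ge2$, the remaining coordinates let every seed be positive, negative or zero. Every $\ell_G$ now vanishes. Inductively, each free direction can have zero pre-activation, so each signal can again be positive, negative or zero. Each queried direction can thus receive its required sign.

Lemma A.2 applies. Taking $\nu_{L-1}=-2\varepsilon$ gives a point of $Q_v$ with $f<0$. ∎
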